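\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}\newcommand{\tO}{\widetilde O}
\newcommand{\ones}{\mathbf 1}\newcommand{\cF}{\mathcal F}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}\newcommand{\bS}{\mathbf S}
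\newcommand{\bT}{\mathbf T}\newcommand{\bU}{\mathbf U}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}

\title{The Limits of Completion Sampling in Matrix-Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how far the sampler behind Anand and Chen's Koml\'os algorithm can be extended beyond homogeneous constraints. Suppose that up to $n$ polynomially conditioned linear constraints on $\R^n$ arrive adaptively and have a common solution of norm at most $R=n^\gamma$, where $0<\gamma\le1$. Each must be answered, to inverse-polynomial accuracy, by a feasible point whose second moment about the least-norm solution is bounded in every direction. Assuming the online matrix-vector (OMv) conjecture, we prove that this takes $n^{2-o(1)}R$ time. We also give a sampler whose answers are Gaussian up to inverse-polynomial error and which uses $n^{\omega+o(1)}+\tO(n^2R)$ expected bit operations. Under the conjecture, matrix-multiplication time is therefore attainable exactly when $\gamma\le\omega-2$, and the optimal exponent beyond that point is $2+\gamma$. For Gaussian samplers and $\gamma<1$, the lower bound persists when the right-hand sides come from a planted Gaussian solution. As consequences, again under OMv, Gaussian sampling from affine subspaces that meet the cube has exponent $5/2$, and posterior sampling in Bayesian linear regression has exponent $3/2$ per observation. The lower bounds concern sampling, and not the Koml\'os problem itself.
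\end{abstract}

\section{Introduction}

The completion sampling problem asks for a random solution of a linear system each time a new equation is revealed. In round $t\le n$, an adversary who has seen all earlier answers supplies a normal $c_t\in\R^n$ and a right-hand side $y_t\in\R$. Write
\begin{equation}
\mathcal A_t=\{x\in\R^n: c_i^\top x=y_i\text{ for all }i\le t\},\qquad
\mu_t=\operatorname*{arg\,min}_{x\in\mathcal A_t}\|x\|,
\end{equation}
and let $\bP_t$ project orthogonally onto the common kernel $F_t$ of the normals. The model answer is a fresh draw from $N(\mu_t,\bP_t)$, the standard Gaussian conditioned on the constraints. Rank-one updates produce all the answers in $O(n^3)$ operations. When the right-hand sides vanish, the answers are the feasible directions of a discrepancy walk \cite{LM15}. Otherwise they are feasible points, such as the posterior draws used in Thompson sampling \cite{LV17}.

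The homogeneous case recently became a bottleneck in vector balancing. Guo, Fang, and Lu proved the Koml\'os conjecture \cite{GFL1} and gave a polynomial-time algorithm \cite{GFL2}. Anand and Chen \cite{AC26} then found a signing of discrepancy below $99$ in $\tO(L_{\rm in}+n^\omega)$ expected bit operations, where $L_{\rm in}$ is the input length. Their speedup rests on a sampler with amortized cost $\tO(n^{\omega-1})$ whose unit directions satisfy $\E[hh^\top\mid\text{past}]\preceq2\bP_t/\dim F_t$ \cite[Theorems~4.1 and~5.1]{AC26}. This sampler accepts only homogeneous constraints. Each one either freezes a coordinate or removes an earlier answer, every answer must be removed before the next is drawn, and a batch holds $O(n/\log n)$ constraints. We show that the last three restrictions can be dropped at no cost in the exponent, and we find the exact price of dropping homogeneity.

\subsection{Main Results}

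Fix a constant $a$. Let $\bC_t$ have rows $c_1^\top,\dots,c_t^\top$. A stream is \emph{admissible of radius} $R\le n^a$ if, for all $t$, the $t$ singular values of $\bC_t$ lie in $[n^{-a},n^a]$ and $\|\mu_t\|\le R$. An algorithm reads its inputs to a polylogarithmic number of binary places of its choice.

An \emph{ideal sampler} is a randomized rule, with no limit on its computation, that picks $x_t\in\mathcal A_t$ and reports a vector within distance $n^{-a}$ of it. Let $\cF_t$ consist of the adversary's coins, the first $t$ constraints, and all earlier points and reports. The rule is \emph{$K$-spread} if
\begin{equation}\label{eq:spread}
\E\bigl[(x_t-\mu_t)(x_t-\mu_t)^\top\bigm|\cF_t\bigr]\preceq K\bI,
\end{equation}
and it is \emph{Gaussian} if $x_t\sim N(\mu_t,\bP_t)$ given $\cF_t$. Gaussian rules are $1$-spread, and the directions of \cite{AC26}, scaled by $\sqrt{\dim F_t}$, satisfy \eqref{eq:spread} with $K=2$ and $\mu_t=0$. An algorithm is a $K$-spread or Gaussian \emph{sampler} if there is such a rule whose transcript is within total variation distance $n^{-a}$ of the algorithm's, against every admissible adversary.

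In the OMv problem we receive $\bM\in\{0,1\}^{N\times N}$ and then $N$ Boolean vectors, and must output each Boolean product before seeing the next vector. The \emph{OMv conjecture} states that, for every $\eps>0$, no randomized algorithm does so in time $O(N^{3-\eps})$ with error probability at most $1/3$. It implies the same statement for algorithms that may first preprocess $\bM$ in polynomial time \cite[Section~2]{HKNS15}.

\begin{theorem}\label{thm:lower}
Fix $a\ge6$, $K\ge1$, $0<\gamma\le1$, and $\eps>0$. Assuming OMv, no $K$-spread sampler for admissible streams of radius $n^\gamma$ runs in expected total time $O(n^{2+\gamma-\eps})$. This holds even if all singular values of $\bC_t$ lie in $[1/2,2]$.
\end{theorem}

For Gaussian samplers, neither adaptivity nor adversarial right-hand sides are needed. A stream is \emph{planted at scale} $\sigma$ if its normals are fixed in advance, with the conditioning above, and $y_t=\sigma c_t^\top\theta$ for a single draw $\theta\sim N(0,\bI_n)$.

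\begin{theorem}\label{thm:planted}
Let $a$ be a sufficiently large absolute constant, and fix $0<\gamma<1$ and $\eps>0$. Assuming OMv, no Gaussian sampler for the streams planted at scale $n^{\gamma-1/2}$ runs in expected total time $O(n^{2+\gamma-\eps})$, even if its time and error are averaged over $\theta$.
\end{theorem}

Both bounds are attained whenever they exceed the cost of matrix multiplication.

\begin{theorem}\label{thm:upper}
For every fixed $a$, there is a Gaussian sampler that uses
\[
n^{\omega+o(1)}+\tO\bigl(n^2\min\{R,n\}\bigr)
\]
expected bit operations on admissible streams of radius $R$. It does not need to know $R$.
\end{theorem}

Under OMv, then, time $n^{\omega+o(1)}$ is possible at radius $n^\gamma$ if and only if $\gamma\le\omega-2$. Since $\omega<2.372$ \cite{ADV25}, the radius $\sqrt n$ lies beyond this threshold.

\begin{corollary}\label{cor}
Let $a$ be sufficiently large, and fix $\eps>0$.

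\textup{(i)} For admissible streams that have a solution in $[-1,1]^n$, there is a Gaussian sampler with expected time $\tO(n^{5/2})$. Assuming OMv, there is none with expected time $O(n^{5/2-\eps})$.

\textup{(ii)} Let $\theta\sim N(0,\bI_d)$. Suppose we observe $f_t^\top\theta+N(0,1)$ for $m$ adaptively chosen covariates $f_t$ of polynomial norm, where $d\le m\le d^{O(1)}$. A posterior draw after every observation, with inverse-polynomial error in the sense above, costs $\tO(d^{3/2})$ amortized expected bit operations. Assuming OMv, amortized time $O(d^{3/2-\eps})$ is impossible for $m=d$ when the polynomial bound on the covariates is large enough.
\end{corollary}

\begin{remark}
The hard streams have dense normals, and they give no lower bound for finding a Koml\'os signing. We also do not prove that the term $n^{\omega+o(1)}$ is necessary. Improving it would speed up the solution of dense, polynomially conditioned linear systems, because the answer to $n-1$ homogeneous constraints spans their kernel.
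\end{remark}

\subsection{Proof Overview}

For the lower bound, the first constraints force $x''=\kappa\bM x'$ on two blocks of coordinates. Every answer then contains a matrix-vector product, although for a vector chosen by the sampler. We steer that choice. Split the remaining rounds into $J$ phases of about $n/J$ rounds each. A phase moves $\mu_t$ by about $\sqrt J$ in a direction $w$ and then holds it still. One answer has noise of norm up to $\sqrt n$, but the average over the phase has noise only $O(\sqrt J)$. So the phase returns a vector close to $w$ together with its product. Orthogonal moves add up to distance $O(J)$, so radius $R$ buys $\Omega(R)$ approximate products. Iterative refinement makes them exact.

The upper bound never computes $\mu_t$ at short time scales. A draw of variance $\tau$ can be split into two independent draws of variance $2\tau$. A single \emph{carrier} of variance about $1/b$ therefore suffices to answer $b$ rounds. We split carriers along a binary tree over time, and we move each right-hand carrier to satisfy the constraints that arrived while it waited. A \emph{pool} of $m$ Gaussian vectors can make a move of about $\sqrt m$ standard deviations at cost $\tO(nm)$, adding only fresh Gaussian noise. Moves made in different blocks of time are orthogonal, so one pool can serve many blocks. A move of length $\rho$ costs $\tO(n\min\{n,b+b\rho^2\})$, and these costs sum to $\tO(n^2(1+R))$.

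\subsection{Related Work}

The closest lower bounds that we know are those of Jiang, Peng, and Weinstein \cite{JPW23}. Assuming OMv, they show that least squares in dimension $d$ needs $d^{2-o(1)}$ time per update, either at constant accuracy with deletions or at inverse-polynomial accuracy with insertions only. We take from them the use of iterative refinement to amplify approximate products. Their bounds do not cover our setting, which has no deletions and in which the permitted noise can far exceed each move of the solution. Alman and Vassilevska Williams \cite{AV26} recently refuted the hinted variants of OMv from \cite{BNS19} for thin hints. We use only the original conjecture, which they do not refute.

Several ingredients of our sampler are familiar. Revealing a Gaussian matrix one adaptive direction at a time underlies both \cite{AC26} and Householder Dice \cite{Lu21}. Correcting a prior draw to fit new data is pathwise conditioning \cite{WBT20}. Collections of such draws appear in ensemble sampling \cite{LV17}, which approximates the posterior, and in square-root filters \cite{TAB03}, whose rank-one update we use. Our variance schedule resembles the tree mechanism for private counting \cite{DNPR10}, and our solver uses randomized preconditioning \cite{RT08}. The dithered coupling in Section~\ref{sec:bits} follows \cite{AC26}.

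\subsection{Notation}

Matrices are bold, norms are Euclidean or operator norms, and $\bA^+$ is the pseudoinverse. We take $n$ sufficiently large. The symbol $\tO$ hides polylogarithmic factors, and in proofs we absorb the $o(1)$ into $\omega$. \emph{With high probability} means with probability $1-n^{-A}$ for any fixed $A$.

Let $q_1,q_2,\dots$ be the Gram--Schmidt orthonormalization of the normals. For an interval of rounds $V=(s,t]$, let $\bC_V$, $y_V$, and $\bQ_V$ collect the rows $c_i^\top$, the entries $y_i$, and the columns $q_i$ with $i\in V$. Then
\begin{equation}\label{eq:LQ}
\bC_V\bP_s=\bL_V\bQ_V^\top,\qquad \bL_V=\bC_V\bQ_V .
\end{equation}
The matrix $\bL_V$ is a diagonal block of the triangular matrix $\bL_{(0,t]}$, so $\|\bL_V\|,\|\bL_V^{-1}\|\le n^a$.

We use two standard facts about a $k\times m$ standard Gaussian matrix with $k\le m$ \cite{DS01}. Its singular values lie within $\sqrt k+u$ of $\sqrt m$, except with probability $2e^{-u^2/2}$. If $k=m$, its least singular value is below $u$ with probability at most $m^{3/2}u$.

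\section{The lower bound}

We prove Theorem~\ref{thm:lower}. A sampler for radius $n$ also handles radius $n^{1-\eps/2}$, so after halving $\eps$ we may assume $\gamma<1$.

\subsection{Reading a product from one phase}

Pad the OMv instance so that its size is $N=Jk$, where $J=\Theta(N^\gamma)$ and $2^8\sqrt KJ\le N^\gamma$. Set $n=3N$ and write $x=(x',x'',x''')$. Choose powers of two $\kappa$ and $\beta$ with
\[
N^{-3}/2<\kappa\le N^{-3},\qquad 2^{12}KJ\le\beta^2\le2^{14}KJ .
\]
A \emph{copy} is an instance of the sampler that has received the $N$ constraints $x''-\kappa\bM x'=0$. A \emph{phase} with direction $w\in\R^N$ inserts $w^\top x'=\beta$, followed by $k-1$ constraints that each set an unused coordinate of $x'''$ to zero. Each copy undergoes at most $J$ phases. The matrix $\bW$ of its directions will always satisfy
\begin{equation}\label{eq:orth}
|(\bW^\top\bW-\bI)_{ij}|\le6N^{-6}\quad\text{for all }i,j.
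\end{equation}

\begin{lemma}[One phase]\label{lem:phase}
Under \eqref{eq:orth}, the stream has radius at most $n^\gamma$ and singular values in $[1/2,2]$. Suppose that the copy is an ideal $K$-spread sampler, and that $\bM\bW_0$ is known for the matrix $\bW_0$ of its earlier directions. From a phase with direction $w$ we can compute, in time $\tO(N(J+k))$, vectors $z,\tilde z$ with $O(\log N)$-bit entries such that $\|\tilde z-\bM z\|\le N^{-2}$. Given everything before the phase, $\|z-w\|\le1/4$ with probability at least $7/8$.
\end{lemma}

\begin{proof}
Since $\|\kappa\bM\|\le N^{-2}$, we have $\|\bC_t\bC_t^\top-\bI\|=O(N^{-2})$. Put $\bW=[\bW_0\ w]$ and $\bS=\bI+\kappa^2\bM^\top\bM$. Throughout the phase, the least-norm solution is $\mu=(\mu',\kappa\bM\mu',0)$, where
\begin{equation}\label{eq:mean}
\mu'=\beta\,\bS^{-1}\bW(\bW^\top\bS^{-1}\bW)^{-1}\ones,
\qquad \|\mu'-\beta\bW\ones\|=O(\beta\sqrt JN^{-4}).
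\end{equation}
Hence $\|\mu\|\le2\beta\sqrt J\le2^8\sqrt KJ\le n^\gamma$.

Let $\bar x$ be the average of the $k$ reports. Set
\[
z=\bar x'/\beta-\bW_0\ones,\qquad \tilde z=\bar x''/(\kappa\beta)-\bM\bW_0\ones,
\]
both truncated to sufficiently many bits. Every point $x_t$ is feasible, so before truncation $\|\tilde z-\bM z\|\le(\kappa^{-1}+N)n^{-a}\le N^{-3}$.

Write $x_t-\mu=b_t+e_t$, where $b_t$ is the conditional mean given $\cF_t$. By \eqref{eq:spread}, $\|b_t\|^2\le K$, and the $e_t$ are martingale differences with $\E\|e_t\|^2\le Kn$. Conditionally on the start of the phase,
\[
\E\Bigl\|\frac1k\sum_t(x_t-\mu)\Bigr\|^2\le2K+\frac{2Kn}{k}\le8KJ .
\]
By Markov's inequality, this average has norm at most $\beta/8$ with probability at least $7/8$. On that event \eqref{eq:mean} gives $\|z-w\|\le1/8+o(1)$.
\end{proof}

\subsection{From approximate to exact products}

A copy cannot be asked about the same direction twice. We therefore remove from each query the part that the copy has already seen, using stored products. We compute these products exactly and in batches, so that errors do not accumulate from one query to the next.

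\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a sampler has expected time $U=O(n^{2+\gamma-\eps})$. Create $k$ groups of $H=\Theta(\log N)$ independent copies. Divide the $N$ queries into $J$ consecutive batches of size $k$, and give the $i$th query of each batch to group $i$. A query uses each copy of its group for at most one phase. At the end of each batch, multiply $\bM$ exactly by the at most $kH$ new directions. Thus each copy has at most $J$ phases, and $\bM\bW_0$ is known whenever it is used.

\emph{Answering a query.} For a query $v$, we maintain a residual $r$, initially $v$, and an approximation to $\bM(v-r)$, initially zero. Step $h\le H$ uses the $h$th copy of the group, with earlier directions $\bW_0$. Compute exactly
\[
r^\perp=(\bI-\bW_0\bW_0^\top)^2r=r-\bW_0\xi,\qquad
\xi=(2\bI-\bW_0^\top\bW_0)\bW_0^\top r,
\]
and add $\bM\bW_0\xi$ to the approximation. Note that $\|r^\perp\|\le\|r\|$. If $\|r^\perp\|\le\|r\|/2$, the step ends with residual $r^\perp$.

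Otherwise, choose an $O(\log N)$-bit vector $w$ within $N^{-6}$ of $r^\perp/\|r^\perp\|$. By \eqref{eq:orth},
\[
\|\bW_0^\top r^\perp\|=\|(\bI-\bW_0^\top\bW_0)^2\bW_0^\top r\|\le N^{-6}\|r\| .
\]
So $\|\bW_0^\top w\|\le4N^{-6}$, and appending $w$ preserves \eqref{eq:orth}. Run a phase with direction $w$. If $\|z-w\|>1/4$, keep the residual $r^\perp$. If not, take a dyadic $\lambda$ within relative error $N^{-6}$ of $\|r^\perp\|$, replace the residual by $r^\perp-\lambda z$, and add $\lambda\tilde z$ to the approximation. The new residual then has norm at most $\|r\|/2$. All numbers have polylogarithmic length.

\emph{Correctness.} Condition \eqref{eq:orth} holds whatever the copies report, so each copy faces an admissible adversary. Replacing the copies by ideal samplers, one at a time, changes the law of the run by at most $kHn^{-a}=o(1)$. After this replacement, no step increases $\|r\|$, and each step halves it with conditional probability at least $7/8$. For a suitable $H$, the final residual has norm at most $N^{-2}$, except with probability $N^{-3}$. The approximation then differs from $\bM v$ by at most $2H\sqrt N\cdot N^{-2}+N\cdot N^{-2}<1/2$. Rounding recovers the integer vector $\bM v$, and hence the Boolean product. A union bound covers all $N$ queries.

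\emph{Time.} The copies take expected time $kHU=\tO(N^{3-\eps})$. Supplying their constraints and performing the steps takes $\tO(N^2(J+k))=\tO(N^{2+\gamma}+N^{3-\gamma})$. Strassen's algorithm on $k\times k$ blocks computes the exact products in total time $\tO(JN^2k^{0.81})=\tO(N^3k^{-0.19})$, and $k=\Theta(N^{1-\gamma})$. Each term is polynomially below $N^3$. Stopping at ten times the expected running time contradicts OMv.
\end{proof}

Theorem~\ref{thm:planted} needs a different reduction, because in a planted stream we cannot choose where the mean moves. Appendix~\ref{app:planted} instead hides a Gaussian query among the normals without changing the law of the stream, and arranges for every later residual to be isotropic as well.

\section{The tree sampler}\label{sec:alg}

We first describe a \emph{reference process} in exact arithmetic. Let $T=2^L$ be the least power of two above $n$, and put $\Lambda=L^4$. The \emph{nodes} are the dyadic intervals $(s,s+b]\subseteq(0,T]$, arranged in a binary tree. Such a node starts at time $s$, just after constraint $s$ arrives, and ends at time $s+b$.

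For a power of two $\Delta$, \emph{dithered rounding} $\mathcal Q_\Delta$ sends each coordinate $u$ to $\Delta\lfloor u/\Delta+\zeta\rfloor$, with a fresh uniform $\zeta\in[0,1)$. We round reports on a grid $\Delta_0=\Theta(n^{-a-1})$. We round certain coefficients on a finer inverse-polynomial grid $\Delta$, fixed in Section~\ref{sec:bits}.

\subsection{Sealed vectors}

The process holds a family of vectors $v_j\in\R^n$. Its \emph{history} contains the adversary's coins, the constraints, the points and reports produced so far, and the dithers used so far. When constraint $t$ arrives, we also add $q_t^\top v_j$ to the history for every held vector. The history will therefore always determine $(\bI-\bP_t)v_j$ and $\bC_tv_j$.

The family is \emph{sealed} with variances $\tau_j$ if, given the history, the vectors $\bP_tv_j$ are independent with laws $N(0,\tau_j\bP_t)$. A \emph{blank} at time $t$ is an unused member of the family that has variance one and lies in $F_t$.

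\begin{lemma}\label{lem:seal}
Each of the following operations leaves the family sealed.

\textup{(a)} Constraint $t$ arrives. Given the earlier history and $c_t$, the numbers $q_t^\top v_j$ are independent with laws $N(0,\tau_j)$.

\textup{(b)} Some members are replaced by linear combinations of them, whose coefficient vectors are determined by the history and are orthogonal for $\langle\xi,\xi'\rangle=\sum_j\tau_j\xi_j\xi_j'$. The new variances are the squared norms of these vectors.

\textup{(c)} A vector in $F_t^\perp$ that is determined by the history is added to a member.

\textup{(d)} A member is removed from the family and added to the history.
\end{lemma}

\begin{proof}
For (a), the history determines $q_t$, and an isotropic Gaussian in $F_{t-1}$ has independent components along $q_t$ and in $F_t$. For (b), uncorrelated jointly Gaussian vectors are independent. Operation (c) changes no $\bP_tv_j$, and (d) follows from conditional independence.
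\end{proof}

\subsection{A supply of blanks}

The next lemma already solves the homogeneous problem, by reporting one blank in each round.

\begin{lemma}\label{lem:blanks}
We can deliver $(L+2)\Lambda|I|$ blanks at the start of every node $I$, at total cost $\tO(n^\omega)$. With high probability, every matrix inverted in doing so has a polynomially bounded inverse.
\end{lemma}

\begin{proof}
Put $\Lambda'=(L+2)\Lambda$. A node of length $b$ receives $m_b$ blanks, where $m_1=\Lambda'$ and $m_{2b}=2m_b+b+2b\Lambda'$. Thus $m_b=O(L\Lambda'b)$. The root draws its blanks from $N(0,\bI_n)$.

A node of length $2b$ delivers $2b\Lambda'$ blanks and passes $m_b$ to its left child $I=(s,t]$. It stores the rest as $[\bY_1\ \bY_2]$, where $\bY_1$ has $b$ columns. At time $t$, it computes $\bB=(\bC_I\bY_1)^{-1}\bC_I\bY_2$ and passes
\[
(\bY_2-\bY_1\bB)(\bI+\bB^\top\bB)^{-1/2}
\]
to its right child. These $m_b$ columns lie in $F_s\cap\ker\bC_I=F_t$. Their coefficient vectors are orthonormal and determined by the history, so they are blanks by Lemma~\ref{lem:seal}(b). By \eqref{eq:LQ} and Lemma~\ref{lem:seal}(a), $\bC_I\bY_1$ is $\bL_I$ times a square standard Gaussian matrix, which bounds its inverse. The node costs $\tO(nb^{\omega-1})$, and there are at most $T/b$ nodes of its length.
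\end{proof}

\subsection{Carriers and pools}

At its start, a node of length $b$ receives a \emph{carrier}. This is a sealed vector that satisfies the current constraints up to rounding error and has variance $\tau_b$. We set
\[
\tau_b=\frac{L-\log_2b}{Lb},\qquad \eta_b=\frac1{Lb},\qquad\text{so that}\quad
\tau_T=0,\quad\tau_1=1,\quad\tau_b=2\tau_{2b}+\eta_b .
\]
The root's carrier is zero. A node of length $2b$ with carrier $x$ takes two blanks $g,g'$ and gives $x-\sqrt{\tau_{2b}}\,g+\sqrt{\eta_b}\,g'$ to its left child $I$. It holds $x+\sqrt{\tau_{2b}}\,g$ until $I$ ends. It then \emph{advances} this vector by Algorithm~\ref{alg:advance} and gives the result to its right child. If the leaf $(t,t+1]$ receives the carrier $x$, the reference answers round $t$ with the point $x_t=\mu_t+\bP_tx$ and the report $\mathcal Q_{\Delta_0}(x_t)$. The implementation will simply round $x$.

For each node $D$ and each power of two $b\le|D|/2$, we set aside a \emph{pool} $\bX_{b,D}$ of $\Lambda|D|$ blanks at the start of $D$. A pool changes only when Algorithm~\ref{alg:advance} draws on it. Lemma~\ref{lem:blanks} supplies all pools and single blanks, with $\Lambda|D|$ to spare at each node for Section~\ref{sec:time}.

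\begin{algorithm}[ht]
\caption{Advancing a carrier}\label{alg:advance}
\begin{algorithmic}[1]
\Require The held vector $x$, a left child $I=(s,t]$ of length $b$ that has just ended, and a blank $g\in F_t$.
\For{$d=2b,4b,\dots,T$}
\State Let $D\supset I$ be the node of length $d$. Put $V=D\cap(0,t]$ and $\bX=\bX_{b,D}$.
\State Set $\alpha^*=\eta_b^{-1/2}(\bC_V\bX)^+(y_V-\bC_Vx)$ and $\alpha=\mathcal Q_\Delta(\alpha^*)$.
\If{$\|\alpha\|\le1/10$}
\State Set $\beta=\sqrt{1-\|\alpha\|^2}$ and $u=\bX\alpha+\beta g$.
\State Replace $\bX_{b,D}$ by $\bX\bigl(\bI-\alpha\alpha^\top/(1+\beta)\bigr)-g\alpha^\top$.
\State \Return $x+\sqrt{\eta_b}\,u$.
\EndIf
\EndFor
\State \Return $x+\bC_t^+(y_{(0,t]}-\bC_tx)+\sqrt{\eta_b}\,g$. \Comment{The fallback.}
\end{algorithmic}
\end{algorithm}

\section{Analysis of the sampler}

We must show that the answers have the right law, and that repeated use does not exhaust a pool.

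\begin{proposition}[Exact law]\label{prop:law}
The reference process is an ideal Gaussian sampler.
\end{proposition}

\begin{proof}
The vectors $x\pm\sqrt{\tau_{2b}}\,g$ have orthogonal coefficients and variance $2\tau_{2b}$. In Algorithm~\ref{alg:advance}, the history determines $\alpha$. The matrix $\bS=\bI-\alpha\alpha^\top/(1+\beta)$ satisfies $\bS\alpha=\beta\alpha$ and $\bS^2=\bI-\alpha\alpha^\top$. Hence
\begin{equation}\label{eq:rot}
[\bX_{\rm new}\ \ u]=[\bX\ \ g]\begin{pmatrix}\bS&\alpha\\-\alpha^\top&\beta\end{pmatrix}
\end{equation}
is an orthogonal transformation. The fallback adds a scaled blank and a vector of the kind in Lemma~\ref{lem:seal}(c). So the family stays sealed, the pools keep variance one, and both children receive variance $\tau_b$. At a leaf, $\bP_tx\sim N(0,\bP_t)$ given the history, which contains $\cF_t$.
\end{proof}

\begin{proposition}[Pool guarantees]\label{prop:pool}
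Let $\Delta$ be a sufficiently small inverse polynomial, and put $\delta=2n^{a+2}\Delta$. With high probability, the following hold throughout the reference process.

\textup{(i)} Let $\bX$ be a pool of $D$ with $m=\Lambda|D|$ columns. At each time $t\in D$, the matrix $\bA=\bQ_{D\cap(0,t]}^\top\bX$ satisfies $\|\bA\bA^\top-m\bI\|\le m/10$.

\textup{(ii)} The carrier given to a node starting at time $t$ violates each of the first $t$ constraints by at most $\delta$.

\textup{(iii)} The advance over $I=(s,t]$ tries only lengths $d\le2b(1+\rho_I^2)$, where $\rho_I=\|\mu_t-\mu_s\|$. It reaches the fallback only after trying $d=T$.
\end{proposition}

\begin{proof}
Stop the process at the first failure of (i) for any pool.

\emph{Feasibility.} Suppose that $D$ starts at $s_0$. Its pools stay in $F_{s_0}$, so an advance that uses one of them leaves the violations of the first $s_0$ constraints unchanged. By \eqref{eq:LQ}, $\bC_V\bX=\bL_V\bA$, which has full row rank by (i). The new violations on $V$ are $\sqrt{\eta_b}\,\bL_V\bA(\alpha^*-\alpha)$, of norm at most $n^a\sqrt{1.1m}\sqrt m\,\Delta\le\delta$. The fallback leaves no violations, and adding a blank changes none. This proves (ii) up to the stopping time.

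Now consider the vector $x$ being advanced over $I=(s,t]$. By (ii), the component of $\mu_t-x$ in $F_s^\perp$ has norm at most $n^{a+1}\delta$. Applying \eqref{eq:LQ} to its component in $F_s$ gives
\begin{equation}\label{eq:local}
\bA\alpha^*=\eta_b^{-1/2}\bL_V^{-1}\bC_V(\mu_t-x)
=\eta_b^{-1/2}\begin{pmatrix}0\\\bQ_I^\top(\mu_t-x)\end{pmatrix}+e,
\qquad\|e\|\le n^{O(1)}\Delta .
\end{equation}

\emph{Depletion.} Fix a pool. Constraint $i$ appends a row $a_i^\top$ to $\bA$, and $a_i\sim N(0,\bI_m)$ given the past, by Lemma~\ref{lem:seal}(a). The $j$th use of the pool replaces $\bA$ by $\bA\bS$, because $\bQ_V^\top g=0$. It therefore subtracts $r_jr_j^\top$ from $\bA\bA^\top$, where $r_j=\bA\alpha$. Pad the $r_j$ with zeros. At all times,
\[
\bA\bA^\top=\operatorname{diag}(\|a_i\|^2)+\bE+\bE^\top-\sum_jr_jr_j^\top .
\]
Here $\bE$ is strictly lower triangular with $i$th row $(\bA^{(i)}a_i)^\top$, and $\bA^{(i)}$ is the value of $\bA$ just before $a_i$ arrives.

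Since $m\ge L^4$, with high probability every $\|a_i\|^2$ is $(1+o(1))m$. Set the rows of $\bE$ after the stopping time to zero. For fixed unit vectors $\xi,\xi'$, the sum $\xi^\top\bE\xi'$, taken row by row, is a martingale with conditionally Gaussian increments. Their variances are at most $1.1m\xi_i^2$, because $\|\bA^{(i)}\|^2\le1.1m$. A union bound over two $1/4$-nets gives $\|\bE\|=O(\sqrt{m(|D|+L)})=o(m)$ with high probability. The same bound holds for the leading submatrices that occur at earlier times.

Finally, $\|r_j\|^2\le1.1m/100$. By \eqref{eq:local}, $r_j$ is supported on its own block $I$, up to an error $n^{O(1)}\Delta$. Different uses of this pool have disjoint blocks, so $\|\sum_jr_jr_j^\top\|\le0.011m+o(m)$. Altogether, $\|\bA\bA^\top-m\bI\|\le0.02m$ up to and including the stopping time. So with high probability the process never stops, which proves (i) and (ii).

\emph{Acceptance.} We have $\|\bQ_I^\top\mu_t\|=\rho_I$. By Lemma~\ref{lem:seal}(a), the $b$ entries of $\bQ_I^\top x$ are independent Gaussians of variance $2\tau_{2b}\le1/b$. Thus $\|\bQ_I^\top x\|^2=O(L)$ with high probability. Since $\alpha^*$ lies in the row space of $\bA$, (i) and \eqref{eq:local} give
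\[
\|\alpha^*\|^2\le\frac{\|\bA\alpha^*\|^2}{0.9\Lambda d}
=O\Bigl(\frac{Lb(\rho_I^2+L)}{L^4d}\Bigr).
\]
This is $o(1)$ once $d\ge b(1+\rho_I^2)$, and $\alpha$ is then accepted. This proves (iii).
\end{proof}

\section{Preconditioner maintenance and running time}\label{sec:time}

We cannot afford to form $\bC_V\bX$ at every advance. Instead we apply it to vectors, and we build one preconditioner that serves every pool.

\begin{lemma}[Solving on a prefix]\label{lem:solve}
After maintenance of total cost $\tO(n^\omega)$, the following holds with high probability at every time $t$. Let $V=(s,t]$ be a prefix of a node. Let $\bX\in\R^{n\times m}$ have columns in $F_s$, and suppose that the $|V|$ singular values of $\bA=\bQ_V^\top\bX$ lie in $[3\lambda/4,5\lambda/4]$ for a known $\lambda\ge1$. Then, for any $f$ of polynomial norm, we can compute $(\bC_V\bX)^+f$ to any fixed inverse-polynomial accuracy in $\tO(nm)$ operations.
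\end{lemma}

\begin{proof}
At the start of each node $I$, set aside a matrix $\bY$ of $m_I=\Lambda|I|$ blanks. When $I$ ends, compute
\[
\bH=\bC_I\bY,\qquad \bU_I=m_I^{-1/2}\,\bY\bH^\top(\bH\bH^\top)^{-1/2},
\]
and the inverse of $\bC_I\bU_I=(\bH\bH^\top/m_I)^{1/2}$. This costs $\tO(n|I|^{\omega-1})$. The columns of $\bH^\top(\bH\bH^\top)^{-1/2}$ form an orthonormal basis for the row space of the standard Gaussian matrix $\bQ_I^\top\bY$. So $\bQ_I^\top\bU_I$ has the singular values of $\bQ_I^\top\bY/\sqrt{m_I}$, which are $1+O(\sqrt{L/\Lambda})$. The columns of $\bU_I$ are sealed with variance $1/m_I$, and they never enter an answer. By Lemma~\ref{lem:seal}(a), the rows $q_i^\top\bU_I$ for the next $|I|$ rounds have independent $N(0,1/m_I)$ entries. They form a matrix of norm $O(\sqrt{L/\Lambda})$. These estimates hold for all nodes with high probability.

Partition $V$ into nodes $I_1,\dots,I_k$ of strictly decreasing lengths, and put $\bU=[\bU_{I_1}\ \cdots\ \bU_{I_k}]$. The matrix $\bQ_V^\top\bU$ is block lower triangular, and fewer than $|I_j|$ rows lie below its $j$th diagonal block. Its singular values are therefore $1+O(L\sqrt{L/\Lambda})=1+o(1)$.

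The preconditioner is $\bT=\bC_V\bU=\bL_V\bQ_V^\top\bU$. We solve $\bT\xi=f$ without forming $\bT$, by the substitution
\[
\xi_j=(\bC_{I_j}\bU_{I_j})^{-1}\Bigl(f_j-\bC_{I_j}\sum_{i<j}\bU_{I_i}\xi_i\Bigr).
\]
This takes $O(n|V|)$ operations, as does the transposed system. Now
\[
\bB=\lambda^{-1}\bT^{-1}\bC_V\bX=\lambda^{-1}(\bQ_V^\top\bU)^{-1}\bA
\]
has singular values in $[0.7,1.3]$, so $\|\bI-\bB\bB^\top\|\le0.7$. The systems $\bC_V\bX\alpha=f$ and $\bB\alpha=\lambda^{-1}\bT^{-1}f$ have the same solutions, and hence
\begin{equation}\label{eq:series}
(\bC_V\bX)^+f=\lambda^{-1}\bB^\top\sum_{i\ge0}(\bI-\bB\bB^\top)^i\,\bT^{-1}f .
\end{equation}
It suffices to take $O(L)$ terms. Each costs $O(nm)$, since $|V|\le m$.
\end{proof}

\paragraph{Running time.}
By Proposition~\ref{prop:pool}(i), the lemma applies to a pool with $\lambda=\sqrt m$. It applies to the fallback with $s=0$, $\bX=\bI$, and $\lambda=1$. By Proposition~\ref{prop:pool}(iii), the advance over a block $I$ of length $b$ costs
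\[
\tO\bigl(n\min\{n,\,b+b\rho_I^2\}\bigr)\le\tO\bigl(nb+n\sqrt{nb}\,\rho_I\bigr).
\]
The increments of $\mu_t$ over disjoint blocks are orthogonal. Let $R_*\le R$ be the final value of $\|\mu_t\|$. The at most $T/b$ blocks of length $b$ then satisfy $\sum_I\rho_I\le R_*\sqrt{T/b}$. Summing over the $L$ lengths, and adding the blanks and the preconditioner, gives total work
\begin{equation}\label{eq:cost}
\tO(n^\omega+n^2R_*)
\end{equation}
with high probability. There are at most $n$ advances, so the work is $\tO(n^3)$ in every case.

\section{Finite-bit Implementation and Stability}\label{sec:bits}

We run the same process with $p=L^4$ fractional bits and $O(L)$ integer bits. Products are computed exactly and then rounded. We truncate \eqref{eq:series} at error $n^{-C}$, for a constant $C$ chosen below. The report in round $t$ is $\mathcal Q_{\Delta_0}$ applied to the leaf's carrier. After an overflow, the algorithm reports zeros.

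To compute $\bS^{-1/2}$, scale $\bS$ so that its spectrum lies in $[n^{-O(1)},1]$, and iterate $\bZ\gets\bZ(3\bI-\bS\bZ^2)/2$ from $\bZ=\bI$. In exact arithmetic, each eigenvalue $u\in(0,1]$ of $\bS^{1/2}\bZ$ maps to $u(3-u^2)/2$. It grows geometrically until it passes $1/2$, and then converges quadratically to one. So $O(L)$ steps give error $2^{-p}$, with polynomially bounded iterates. We obtain inverses from $\bB^{-1}=\bB^\top((\bB\bB^\top)^{-1/2})^2$. Gaussian digits are generated as in \cite{Kar16}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the implementation and the reference with the same Gaussians, dithers, and adversary's coins. Let $G$ be the event, for the reference, that the conclusions of Lemmas~\ref{lem:blanks} and~\ref{lem:solve} and Proposition~\ref{prop:pool} hold and that all root Gaussians have magnitude at most $n$. It has high probability. On $G$, all matrices and vectors of the reference have polynomial norm. Suppose that $G$ holds and that all dithered values so far agree. Then both runs have received the same constraints and taken the same branches. We bound their difference.

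\emph{Blanks and preconditioners.} These are computed from the inputs and the root Gaussians by $O(L^2)$ layers of matrix sums and products. Each layer multiplies errors by $n^{O(1)}$ and adds a rounding error. Their errors are at most $2^{-p}n^{O(L^2)}$.

\emph{Pools.} A pool may be used polynomially many times. However, both runs use the same $\alpha$, and hence the same orthogonal matrix in \eqref{eq:rot}, up to rounding. Frobenius errors therefore only add, and they remain at most $2^{-p}n^{O(L^2)}$.

\emph{Solves.} A call to Lemma~\ref{lem:solve} has $O(L^2)$ further layers. Since $2^{-p}n^{O(L^2)}=2^{-L^4+O(L^3)}$, its result is within $2n^{-C}$ of the exact solution for the computed carrier.

\emph{Carriers.} A split, or an advance that uses a pool, adds only errors of the first two kinds. The fallback approximates the $1$-Lipschitz map $x\mapsto\mu_t+\bP_tx$. A carrier has at most $L$ ancestors, so its error is $O(Ln^{-C})$.

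It follows that each computed coordinate of $\alpha^*$ is within $n^{O(1)-C}$ of its reference value. By Proposition~\ref{prop:pool}(ii), each leaf carrier is within $n^{O(1)}\Delta+O(Ln^{-C})$ of $x_t$. The exponents hidden in $n^{O(1)}$ depend on neither $\Delta$ nor $C$.

A fresh dither puts a reference value within $e$ of a rounding boundary with probability at most $2e$ divided by the grid size. Polynomially many values are rounded. Choose $\Delta$ polynomially smaller than $\Delta_0$, and then $n^{-C}$ polynomially smaller than $\Delta$. Except with probability $n^{-a-1}$, the event $G$ holds and no reference value is within the above errors of a boundary. By induction, the two runs then have identical transcripts. Proposition~\ref{prop:law} shows that the algorithm is a Gaussian sampler. Each scalar operation costs polylogarithmically many bit operations, so \eqref{eq:cost} and the bound $\tO(n^3)$ give the expected running time.
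\end{proof}

\section*{AI Disclosure}

This paper was written by an AI model. It has not been refereed or formally verified.

\appendix

\section{Planted streams}\label{app:planted}

\begin{proof}[Proof of Theorem~\ref{thm:planted}]
Suppose that a sampler has expected time $U=O(n^{2+\gamma-\eps})$. We solve OMv after polynomial preprocessing. Put
\[
n=2N,\qquad \sigma=n^{\gamma-1/2},\qquad k=\lceil\sqrt N/\sigma\rceil=\Theta(N^{1-\gamma}),\qquad J=\lfloor N/(4k)\rfloor=\Theta(N^\gamma).
\]
Write $x=(x',x'')$ and $\theta=(\theta',\theta'')$.

\emph{The stream.} The first $N$ constraints are $x''-\kappa\bM x'=y^0$, where $y^0=\sigma(\theta''-\kappa\bM\theta')$ and $\kappa$ is an inverse-polynomial power of two. Then come $J$ phases of $2k$ constraints $g^\top x'=\sigma g^\top\theta'$, with independent $g\sim N(0,\bI_N)$. There are at most $N/2$ such normals, so the conditioning requirement fails with probability only $e^{-\Omega(N)}$.

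For an ideal Gaussian sampler, $x_t'$ has density proportional to
\[
\exp\bigl(-\|x'\|^2/2-\|y^0+\kappa\bM x'\|^2/2\bigr)
\]
on the affine subspace cut out by the Gaussian normals. In the \emph{model}, we delete the second term. When $\|\theta\|\le n$, this changes the joint law of all the $x_t'$ by at most $\kappa N^{O(1)}$ in total variation. We fix $\kappa=N^{-O(1)}$ to make this change at most $N^{-2}$. The model does not involve $\bM$, and it is invariant under rotations of $\R^N$.

\emph{Hiding a Gaussian query.} During preprocessing, draw $\theta$ and a uniform $j\in[J]$, and run a copy of the sampler up to the start of phase $j$. Let $\phi$ be the projection of $\theta'$ onto the kernel of the Gaussian normals so far. This kernel has dimension at least $N/2$. The model's current mean is $\nu=\sigma(\theta'-\phi)$. Store $\phi$, $\nu$, and $\bM\nu$.

Now let $w\sim N(0,\bI_N)$ be independent of all this. Draw a $k\times N$ standard Gaussian matrix $\bG_0$, and set
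\[
\hat\phi=\frac{\phi}{\|\phi\|},\qquad u=\frac{\bG_0\phi}{\|\bG_0\phi\|},\qquad
\mathbf\Pi=\bI-\hat\phi\hat\phi^\top,\qquad
\bG=\bG_0+u(w-\bG_0^\top u)^\top\mathbf\Pi .
\]
We have $\bG\phi=\bG_0\phi$. Given the preprocessing and $\bG_0\phi$, the matrix $\bG\mathbf\Pi=(\bI-uu^\top)\bG_0\mathbf\Pi+uw^\top\mathbf\Pi$ has the same law as $\bG_0\mathbf\Pi$. So $\bG$ is standard Gaussian and independent of the preprocessing. Use its rows as the first $k$ normals of phase $j$, and draw the other $k$ normals afresh. For every $j$, the stream has exactly its original law. Hence the sampler's expected time in this phase is at most $U/J=O(N^{2-\eps})$, apart from the negligible event of bad conditioning. Our own work is $\tO(kN)=\tO(N^{2-\gamma})$.

Let $\bar x$ be the average of the last $k$ points of the phase, and put $z=\bar x'-\nu$. Feasibility gives
\begin{equation}\label{eq:pair}
\bM z=(\bar x''-y^0)/\kappa-\bM\nu,\qquad \bG z=\sigma\bG\phi .
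\end{equation}
The second identity and the definition of $\bG$ give
\[
\langle z,\bG^\top u\rangle=\sigma\|\bG_0\hat\phi\|\,\|\phi\|,\qquad
\bG^\top u=\mathbf\Pi w+\|\bG_0\hat\phi\|\,\hat\phi .
\]
With high probability, therefore,
\[
\langle z,\bG^\top u\rangle\ge\sigma\sqrt{kN}/4,\qquad \|\bG^\top u-w\|=O(\sqrt k),\qquad \|w\|\le2\sqrt N .
\]
These bounds imply $\|z\|\ge1$, since $\sigma^2k=\Theta(N^\gamma)$.

In the model, each mean during the phase differs from $\nu$ by $\sigma$ times the projection of $\theta'$ onto an independent subspace of dimension at most $2k$. Given the stream, the deviations of the points from their means are independent and centered. Thus
\[
\E\|z\|^2\le2\sigma^2k+N/k\le3\sigma^2k .
\]
By Markov's inequality, $\|z\|\le4\sigma\sqrt k$ with probability at least $13/16$. Since $k=o(N)$, we conclude that
\begin{equation}\label{eq:angle}
\Pr\bigl[\cos\angle(z,w)\ge1/32-o(1)\bigr]\ge13/16-o(1).
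\end{equation}

\emph{Refinement in the model.} Start from $r_0\sim N(0,N^2\bI_N)$. Step $h$ uses a fresh preprocessed copy, with the query
\[
w_h=\sqrt{1-N^{-2}}\;\chi_h\frac{r_{h-1}}{\|r_{h-1}\|}+\frac{g_h}{N},
\]
where $g_h\sim N(0,\bI_N)$ and $\chi_h$ is the length of another independent such vector. It obtains $z_h$ and lets $r_h$ be the projection of $r_{h-1}$ onto $z_h^\perp$.

The construction commutes with rotations, so every $r_h$ has a rotation-invariant law. Consequently, $w_h$ is standard Gaussian and independent of its copy, as required above. With high probability, its angle to $r_{h-1}$ is $o(1)$. By \eqref{eq:angle}, we have $\cos\angle(z_h,r_{h-1})\ge1/40$ with probability at least $3/4$. By rotation invariance, this probability is unchanged by conditioning on the earlier steps. The norm never increases, so $H=O(\log N)$ steps give $\|r_H\|\le N^{-3}$ with probability $1-o(1)$.

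\emph{The actual reduction.} For a Boolean query $v$, start from $\hat r_0=v+Ng_0$, where $g_0\sim N(0,\bI_N)$ and $\bM g_0$ were computed during preprocessing. The law of $\hat r_0$ is within total variation distance $N^{-1/2}$ of that of $r_0$. Perform the same steps using the sampler's reports, and stop once the residual $\hat r_h$ has norm below $N^{-2}$. Limit each phase to time $100HU/J$, and the preparation of each copy to time $100HU$. We compute the inputs with polylogarithmically many guard bits. The truncations that the sampler reads then equal those of the exact inputs, except with negligible probability.

Couple this run to the model, with $\hat r_0=r_0$ and $\|r_0\|\le N^2$. Suppose that step $h$ uses the same query $w_h$ in both. Except with probability $O(N^{-2})+1/(50H)$, the time limits are met, $\|z_h\|\ge1$, and the reports are within $n^{-a}$ of feasible points whose first blocks are the model's points. If $a$ is large enough, \eqref{eq:pair} then yields vectors $\hat z_h,\tilde z_h$ with
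\[
\|\hat z_h-z_h\|\le N^{-12},\qquad\|\tilde z_h-\bM\hat z_h\|\le N^{-11}.
\]
Projections are contractions, so by induction $\|\hat r_h-r_h\|=O(hN^{-10})$. Before the run stops, the two normalized residuals therefore differ by $O(HN^{-8})$. Because of the term $g_{h+1}/N$, the next queries can be coupled to agree except with probability $O(HN^{-6})$. So the run stops within $H$ steps, with all these bounds, with probability at least $9/10$.

Each step subtracts $\lambda_h\hat z_h$ from the residual, for a known $\lambda_h=O(N^2)$. The vector $\sum_h\lambda_h\tilde z_h-N\bM g_0$ is then within $O(1/N)$ of $\bM v$, and rounding recovers $\bM v$. For each of the $N$ queries, take the majority of $O(\log N)$ independent repetitions. All copies are prepared in polynomial time, and the queries take $\tO(N^{3-\eps}+N^{3-\gamma})$ time in total. This contradicts OMv.
\end{proof}

\section{The cube and Bayesian regression}

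\begin{proof}[Proof of Corollary~\ref{cor}]
(i) A solution in the cube gives radius at most $\sqrt n$, so Theorem~\ref{thm:upper} applies. For the lower bound, assume $\eps<1$ and take $\gamma=(1-\eps)/2$ in Theorem~\ref{thm:planted}. The planted solution $n^{-\eps/2}\theta$ lies in the cube, except with probability $\exp(-n^{\Omega(1)})$. A sampler with time $O(n^{5/2-\eps})$, stopped after a large polynomial number of steps, would therefore handle these planted streams in time $O(n^{2+\gamma-\eps/2})$.

(ii) Divide the observations $(f_t,y_t)$ into epochs of length $d$. At the start of an epoch, compute the posterior $N(\nu,\bZ\bZ^\top)$ in $\tO(d^\omega)$ bit operations, using the routines of Section~\ref{sec:bits}. Write $\theta=\nu+\bZ\xi$, and let $\zeta\in\R^d$ be the noise in this epoch. The later posteriors are obtained by conditioning the standard Gaussian $(\xi,\zeta)$ on
\[
(\bZ^\top f_i)^\top\xi+\zeta_i=y_i-f_i^\top\nu ,
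\]
where $i$ indexes the observations of the epoch. These constraints have polynomial norm, and their singular values are at least one.

We do not form the vectors $\bZ^\top f_i$. Instead, we store every held vector multiplied by $\operatorname{diag}(\bZ,\bI)$. The sampler uses held vectors only in linear combinations, in inner products with normals, and in reports. All three remain available at the same cost. The fallback applies $\operatorname{diag}(\bZ,\bI)$ and its transpose explicitly, within its budget of $\tO(d^2)$.

Let $R_j$ be the final radius in epoch $j$. Completing the square shows that this epoch increases
\[
\min_{\vartheta}\Bigl\{\|\vartheta\|^2+\sum_t(y_t-f_t^\top\vartheta)^2\Bigr\}
\]
by exactly $R_j^2$. Taking $\vartheta=\theta$ gives $\E\sum_jR_j^2\le d+m$. By \eqref{eq:cost} and Cauchy--Schwarz over the $\lceil m/d\rceil$ epochs, the expected cost is
\[
\tO\bigl(md^{\omega-1}+d^2\sqrt{m/d}\,\sqrt m\bigr)=\tO(md^{3/2}).
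\]

For the lower bound, take a stream planted at scale one in dimension $d$. Give the regression sampler the covariates $\lambda c_t$ and the observations $\lambda y_t+N(0,1)$, padding with zero covariates if necessary. These data follow the regression model. With high probability, the posterior mean and the square root of the posterior covariance are within $d^{O(1)}/\lambda$ of $\mu_t$ and $\bP_t$. For a large polynomial $\lambda$, coupling the two draws through the same Gaussian vector shows that we have a Gaussian sampler for the planted stream. Theorem~\ref{thm:planted} with $\gamma=1/2$ finishes the proof.
\end{proof}

\end{document}
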